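\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\jj}{\mathbf{j}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Network-Independent Power Sharing in Inverter Based Microgrids: A Globally Stable Scheme for Active Power and an Obstruction for Reactive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plug-and-play inverter controller should be tuned without knowledge of the network and be stable on every network. We determine whether this is compatible with exact power sharing. The networks are balanced, with dynamic resistive-inductive lines, lossy shunt capacitors and incrementally passive loads, and their topology and parameters are arbitrary. For active power the answer is positive. For averaged inverters without modulation limits and with delay-free communication, we give a distributed scheme under which every such microgrid has a unique equilibrium. It attracts all admissible initial states, for all positive gains, and the currents respect hard limits at all times. All inverters whose current limiter is inactive share active power exactly. For reactive power the answer is negative. For every smooth finite-dimensional scheme with finitely many nondegenerate equilibria, even a centralized one, there is a network on which no exponentially stable equilibrium has two given inverters delivering active power and sharing reactive power exactly. We also show that any regular operating point of a frequency droop scheme is unstable on some network with the same power flow. The networks in these negative results have sharp resonances near the operating frequency.
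\end{abstract}

\section{INTRODUCTION}

In an autonomous microgrid the grid-forming inverters set the voltage and the frequency, divide the load according to their ratings, and protect their switches from overcurrents. The network they feed is lossy, has dynamics on the timescale of the controllers, and changes as equipment is added or removed. One would therefore like a single control policy that meets these objectives on every network.

Ojo, Watson, Laib and Lestas~\cite{ojo} approached this goal through passivity in a common rotating frame, where lines and loads are passive whatever their parameters. They observed that feeding back the angle of an inverter can make it passive, and they added a consensus loop for power sharing. Their guarantees are partial. Passivity is checked for a linearization at a chosen operating point. The shared quantity is the direct-axis current, which approximates active power. The consensus loop is analysed on a linearized static model, under timescale separation and a network-dependent bound on the angles. No bound on the currents is proved.

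It is not obvious that these gaps can be closed. Power is bilinear in voltage and current, so exact sharing brings back the nonlinear power flow equations of a lossy network, for which even solvability is in question. We show that for active power the gaps can all be closed at once, and that for reactive power there is an obstruction which applies to general controllers.

\subsubsection*{Literature review}
Frequency droop shares active power exactly, and its stability has been characterized for static networks that are lossless or have a uniform $R/X$ ratio~\cite{simpson,dorfler}. Consensus schemes for reactive power are analysed in~\cite{schiffer,bregman}, and lossy networks in~\cite{chang}, again with static lines. Dispatchable virtual oscillator control is almost globally stable with line dynamics, given uniform $R/X$ ratios, consistent setpoints and network-dependent gain bounds~\cite{gross}. The recent scheme in~\cite{gada} targets both kinds of sharing with dynamic lines and is supported by a steady-state analysis and simulations. The passivity-based designs in~\cite{watson,strehle} are network-independent but do not enforce exact power sharing. Decentralized certificates that go beyond passivity~\cite{haberle,gorbunov,hallinan} concern small-signal stability of a given operating point. We know of no earlier scheme that combines exact active power sharing with stability, even local, on all lossy dynamic networks.

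On the negative side, droop controllers are known to be nonpassive at low frequencies~\cite{dey}, and further limits of passivity certificates are given in~\cite{peng}. As~\cite{dey} stresses, failure of a certificate does not imply instability. Converse passivity theorems~\cite{colgate,khong} do produce a destabilizing passive system. That system need not be a balanced three-phase circuit, and it need not reproduce the operating point at which the inverter was linearized. Our negative results meet both requirements.

Several ingredients of our controller are borrowed. Angle feedback as a source of passivity comes from~\cite{ojo}, and a voltage driven by a current error appears in~\cite{gross}. We use the consensus law of~\cite{freeman} and a threshold virtual resistance as in~\cite{paquette}. The geometric mean of the voltages occurs as a conserved quantity in~\cite{bregman} and in the DC power consensus algorithm of~\cite{dcpower}.

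\subsubsection*{Paper contributions}
\begin{enumerate}
\item We give a distributed scheme for the nonlinear averaged inverter model that is globally stable on every network of Section~\ref{sec:model}, without timescale separation or gain conditions. It enforces hard current limits and shares active power exactly among the inverters that are not current limited. When no limit is reached and a local tuning rule holds, the weighted geometric mean of the voltages is exactly nominal (Theorem~\ref{th:main}).
\item We give a sign test for steady-state specifications. No scheme with finitely many nondegenerate equilibria can meet a specification that fails it and be exponentially stable on all networks (Theorem~\ref{th:conv}). Exact reactive power sharing between inverters that deliver active power fails the test. So does active power sharing combined with regulation of a voltage average that differs to first order from the geometric mean (Corollary~\ref{cor:Q}).
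\item We show that a rotation-invariant scheme is destabilized by some network at any regular operating point where its frequency responds to the load (Theorem~\ref{th:droop}).
\end{enumerate}

\subsubsection*{Paper outline}
Section~\ref{sec:model} contains the models. The local controller is given in Section~\ref{sec:control}, and the secondary controller and stability theorem in Section~\ref{sec:secondary}. Section~\ref{sec:limits} contains the negative results. Proofs are in the appendices.

\subsubsection*{Notation}
Let $\jj=\sqrt{-1}$. A balanced three-phase signal is written as $x_D+\jj x_Q$ in a common frame rotating at $\omega_0>0$. We treat $\CC^n$ as a real space with inner product $\ip{a}{b}=\re(\bar a^\top b)$ and norm $|\cdot|$. Derivatives and gradients are taken in this real sense. The identity matrix is $\Id$ and the vector of ones is $\one$. The set $\mathcal A_n$ consists of the complex symmetric $n\times n$ matrices with positive definite real part. It is open and convex in the space of complex symmetric matrices. Inverses, principal submatrices and Schur complements of such matrices are again of this type.

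\section{Models and Preliminaries}\label{sec:model}

\subsection{Network model}
There are $N$ buses, of which the first $n$ have an inverter. A branch is a series resistance and inductance. It is either a line between two buses or a load between a bus and the neutral. Let $\mathcal B$ be the bus-branch incidence matrix and $E=[\Id_n\ \ 0]^\top\in\RR^{N\times n}$. The bus voltages $V$ and branch currents $I_b$ satisfy
\begin{equation}\label{net}
\begin{split}
C\dot V&=-(G+\jj\omega_0C)V-d(V)-\mathcal BI_b+Ei,\\
L\dot I_b&=-(R+\jj\omega_0L)I_b+\mathcal B^\top V,\qquad v=E^\top V.
\end{split}
\end{equation}
Here $i,v\in\CC^n$ are the inverter currents and voltages, and $d$ describes further static loads.

\begin{assump}\label{as:net}
The matrices $C,G,L,R$ are diagonal and positive definite. The map $d$ is $C^1$, globally Lipschitz and monotone (see Section~\ref{sec:mono}), and $d(0)=0$.
\end{assump}

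A \emph{network} is any system~\eqref{net} satisfying Assumption~\ref{as:net}. It is \emph{linear} if $d=0$. Linear networks are those of~\cite{ojo}, except that a bus need not have an inverter or a load. Pure constant power loads are not monotone and are excluded.

For $\re s\ge0$ the nodal matrix
\[
\mathcal Y(s)=G+(s+\jj\omega_0)C+\mathcal B\big(R+(s+\jj\omega_0)L\big)^{-1}\mathcal B^\top
\]
lies in $\mathcal A_N$. The \emph{admittance} $Y(s)\in\mathcal A_n$ of a linear network is the Schur complement of $\mathcal Y(s)$ onto the first $n$ buses, which we call ports. The \emph{phasor admittance} $Y(0)$ determines the steady-state power flow at the ports.

\subsection{Grid-forming inverter model}
We use the averaged model of~\cite{ojo},
\begin{equation}\label{inv}
\begin{split}
C_{dc,j}\dot v_{dc,j}&=-G_{dc,j}v_{dc,j}+i_{dc,j}-\tfrac12\ip{i_j}{m_j},\\
L_{f,j}\tfrac{d}{dt}i_j&=-Z_{f,j}i_j+\tfrac12v_{dc,j}m_j-v_j,
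\end{split}
\end{equation}
with positive parameters and $Z_{f,j}=R_{f,j}+\jj\omega_0L_{f,j}$. The inputs are the DC current $i_{dc,j}\in\RR$ and the modulation signal $m_j\in\CC$, and they are not saturated.

The rest of an $LCL$ filter is counted as part of the network: its capacitor is bus $j$ and its outer inductor is a line. Thus $G_j$ is the shunt conductance of the filter, which counts as a local load. The active and reactive powers are defined by
\[
P_j+\jj Q_j=v_j\bar i_j .
\]
Given ratings $w_j>0$, inverters $j$ and $l$ \emph{share active power exactly} if $P_j/w_j=P_l/w_l$, and likewise for reactive power. We write $w_\Sigma=\sum_jw_j$.

\subsection{Monotonicity}\label{sec:mono}
Let $\mathcal D$ be a nonempty open convex subset of a Euclidean space. A map $\Phi$ from $\mathcal D$ into that space is \emph{monotone} if
\[
\ip{\Phi(y)-\Phi(y')}{y-y'}\ge\kappa|y-y'|^2\quad\text{for all }y,y'\in\mathcal D
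\]
with $\kappa=0$, and \emph{strongly monotone} if this holds with some $\kappa>0$. We call $\Phi$ a \emph{barrier} if $|\Phi(y)|\to\infty$ whenever $y$ tends to a point of $\partial\mathcal D$. This is vacuous if $\mathcal D$ is the whole space. The following standard fact is proved in Appendix~\ref{app:lem} for completeness.

\begin{lem}\label{lem:onto}
Let $\Phi$ be a continuous monotone barrier.
\begin{enumerate}
\item[(i)] If $\Phi$ is strongly monotone, it is a bijection onto the whole space, with Lipschitz inverse.
\item[(ii)] If $\ip{\Phi(y)}{y-y^0}>0$ for some $y^0$ and all $y\in\mathcal D$ outside a bounded set, then $\Phi$ has a zero.
\end{enumerate}
\end{lem}

\section{Proposed Control Scheme}\label{sec:control}

\subsection{Voltage and angle control}
Each controller has two states, an internal voltage $e_j\in\CC$ and a loading level $\mu_j\in\RR$. Choose $0<\mu_{\min}<\mu_1<\mu_2<\mu_{\max}$, where $[\mu_1,\mu_2]$ is the normal range of loading. Set
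\begin{equation}\label{q}
k=\sqrt{\frac{\mu_{\max}}{\mu_{\min}}},\qquad
q(\delta)=\sqrt{\mu_{\min}\mu_{\max}}\,\tan(k\delta).
\end{equation}
The states take values in the convex sets
\[
\mathcal K=\{e\ne0:|\arg e|<\tfrac{\pi}{2k}\},\qquad
\mathcal M=(\mu_{\min},\mu_{\max}).
\]
Let $b:\mathcal M\to\RR$ be $C^1$, nondecreasing, onto, and zero on $[\mu_1,\mu_2]$. With nominal voltage $V_n>0$ and gains $c_j,\tau_j>0$, the controller is
\begin{subequations}\label{ctrl}
\begin{align}
c_j\dot e_j&=w_j\,g(e_j,\mu_j)-i_j,\label{ctrle}\\
\tau_j\dot\mu_j&=-w_j\Big(\log\frac{|e_j|}{V_n}+b(\mu_j)\Big)+u_j,\label{ctrlmu}
\end{align}
\end{subequations}
where $u_j$ is the secondary control input and
\[
g(e,\mu)=\frac{\mu-\jj\,q(\arg e)}{\bar e}.
\]
To interpret~\eqref{ctrle}, put $\delta_j=\arg e_j$ and $e_j\bar i_j=P^e_j+\jj Q^e_j$. Then
\[
c_j|e_j|\tfrac{d}{dt}|e_j|=w_j\mu_j-P^e_j,\quad
c_j|e_j|^2\dot\delta_j=Q^e_j-w_jq(\delta_j).
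\]
The amplitude integrates the active power error, and $q$ acts as a nonlinear angle feedback.

\subsection{Current limitation and DC voltage regulation}
Let $0<I_j^{\rm th}<I_j^{\max}$. Let $r_j$ be a nondecreasing $C^1$ function on $[0,I_j^{\max})$ that vanishes on $[0,I_j^{\rm th}]$ and tends to infinity at $I_j^{\max}$. We also allow the limiter to be omitted, meaning $r_j\equiv0$ and $I_j^{\max}=\infty$. The limiter is \emph{inactive} if $r_j(|i_j|)=0$.

Put $\rho_j(i_j)=r_j(|i_j|)\,i_j$. This map is a $C^1$ barrier on the disc $|i_j|<I_j^{\max}$. It is monotone because it is the gradient of a convex function. The inputs in~\eqref{inv} are
\begin{equation}\label{mod}
\begin{split}
m_j&=\frac{2}{v_{dc,j}}\big(e_j+Z_{f,j}i_j-\rho_j(i_j)\big),\\
i_{dc,j}&=\tfrac12\ip{i_j}{m_j}+G_{dc,j}v_{dc,r}-\Lambda_j(v_{dc,j}-v_{dc,r}),
\end{split}
\end{equation}
with $\Lambda_j,v_{dc,r}>0$. The error $v_{dc,j}-v_{dc,r}$ then obeys a stable scalar linear equation, so a positive DC voltage stays positive and converges exponentially. The current satisfies
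\begin{equation}\label{cur}
L_{f,j}\tfrac{d}{dt}i_j=e_j-\rho_j(i_j)-v_j .
\end{equation}

\subsection{Passivity of the inverter system}
The function~\eqref{q} solves $q'=\mu_{\max}+q^2/\mu_{\min}$. Hence it satisfies the Riccati inequality
\begin{equation}\label{riccati}
q'>\mu+q^2/\mu\qquad\text{for all }\mu\in\mathcal M .
\end{equation}
This inequality and the logarithm in~\eqref{ctrlmu} give the key property of the design, proved in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:key}
The map
\[
\Theta(e,\mu)=\Big(-g(e,\mu),\ \log\frac{|e|}{V_n}+b(\mu)\Big)
\]
is a monotone barrier on $\mathcal K\times\mathcal M$. Moreover, $|g|\to\infty$ as $e$ tends to a point of $\partial\mathcal K$, and
\begin{equation}\label{sector}
\re g(e,\mu)\ge\frac{|g(e,\mu)|}{k}\ge\frac{\mu_{\min}}{k|e|}.
\end{equation}
\end{lem}

Let a tilde denote the difference between two solutions of~\eqref{ctrl},~\eqref{cur}. Lemma~\ref{lem:key} gives
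\[
\tfrac12\tfrac{d}{dt}\big(L_{f,j}|\tilde i_j|^2+c_j|\tilde e_j|^2+\tau_j\tilde\mu_j^2\big)
\le-\ip{\tilde v_j}{\tilde i_j}+\tilde u_j\tilde\mu_j .
\]
So each inverter is incrementally passive on its whole state space, jointly at its electrical port and its communication port. This is why no timescale separation will be needed.

\section{Secondary Control Scheme}\label{sec:secondary}

Let $\mathcal L$ be the Laplacian of a connected undirected communication graph on the inverters. It need not be related to the electrical graph. With $\alpha,\beta>0$, we use
\begin{equation}\label{sec}
u=-\mathcal L(\alpha\mu+\chi),\qquad\dot\chi=\beta\mathcal L\mu .
\end{equation}
The mean of $\chi$ is constant and affects no other variable, so we take $\one^\top\chi=0$ without loss of generality. A state is \emph{admissible} if, for all $j$,
\[
v_{dc,j}>0,\quad|i_j|<I_j^{\max},\quad e_j\in\mathcal K,\quad\mu_j\in\mathcal M .
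\]
The last two conditions only concern the initialization of the controller. The network state is unrestricted.

\begin{thrm}[Global stability and active power sharing]\label{th:main}
Consider~\eqref{net},~\eqref{inv},~\eqref{ctrl},~\eqref{mod},~\eqref{sec} with any network and any positive gains.
\begin{enumerate}
\item[(a)] Every solution with an admissible initial state exists and is admissible for all $t\ge0$. In particular $|i_j(t)|<I_j^{\max}$.
\item[(b)] There is exactly one admissible equilibrium. It is locally exponentially stable and attracts every such solution.
\item[(c)] At the equilibrium the frequency is $\omega_0$, $v_{dc,j}=v_{dc,r}$, and there is $\mu^*\in\mathcal M$ such that
\begin{equation}\label{share}
P_j=w_j\mu^*-r_j(|i_j|)\,|i_j|^2\qquad\text{for all }j.
\end{equation}
Hence all inverters with an inactive limiter share active power exactly.
\item[(d)] Suppose that $\mu_1\le G_jV_n^2/w_j$ for $j=1,\dots,n$. If at the equilibrium all limiters are inactive and $\sum_jP_j\le\mu_2w_\Sigma$, then
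\begin{equation}\label{gm}
\prod_{j=1}^n|v_j|^{w_j/w_\Sigma}=V_n .
\end{equation}
\end{enumerate}
\end{thrm}

The proof is in Appendix~\ref{app:main}.

\begin{rmk}[Plug-and-play operation]
No feasibility assumption is made, and if the limiters are omitted then sharing is exact on every network. After a fault is cleared, or a unit or line is connected, the theorem applies from the state reached, provided the communication graph is connected. No gain or integrator has to be reset.
\end{rmk}

\begin{rmk}[Tuning]
The condition on $\mu_1$ involves only the inverters' own filters. With $G_j=3$~mS and $V_n=311$~V as in~\cite{ojo}, and $w_j=10$~kW, one may take $(\mu_{\min},\mu_1,\mu_2,\mu_{\max})=(0.025,\,0.029,\,1,\,1.225)$. Then $q(\delta)=0.175\tan7\delta$, and~\eqref{gm} holds from no load to rated load while the limiters are inactive.
\end{rmk}

\begin{rmk}[Filter uncertainty]
Suppose~\eqref{mod} uses an estimate $\hat Z_j$ of $Z_{f,j}$ with $\re\hat Z_j\le R_{f,j}$. This adds a monotone linear term to $\rho_j$, and the proof of (a) and (b) is unchanged. Part (c) then holds with $v_j+(Z_{f,j}-\hat Z_j)i_j$ in place of $v_j$. For $\hat Z_j=0$ the shared quantity is the power drawn from the DC link.
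\end{rmk}

The next statement bounds circulating currents and individual voltages. It is proved in Appendix~\ref{app:props}, as is the one after it.

\begin{prop}\label{prop:spread}
The equilibrium satisfies $\sum_j|i_j|\le k|\sum_ji_j|$. Suppose also that the hypotheses of Theorem~\ref{th:main}(d) hold, that the network is linear, and that $Y(0)^{-1}=z\one\one^\top+\tilde Z$ with $\varepsilon:=k\max_{j,l}|\tilde Z_{jl}|/|z|<1$. Then
\[
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{|v_j|}{V_n}\le\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{for all }j .
\]
\end{prop}

Here $z$ represents the aggregate load and $\tilde Z$ the line drops.

The common frame does not require a GPS signal. Let inverter $j$ have an oscillator of constant frequency $\omega_j>0$, and let it generate its own frame angle $\vartheta_j\in\RR$ by
\begin{equation}\label{clock}
\dot\vartheta=\col(\omega_j)-k_c\mathcal L\vartheta,\qquad k_c>0 .
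\end{equation}

\begin{prop}\label{prop:clock}
Let each inverter run~\eqref{ctrl},~\eqref{mod},~\eqref{sec} in its own frame~\eqref{clock}, with $Z_{f,j}=R_{f,j}+\jj\dot\vartheta_jL_{f,j}$. Let $\omega_0$ be the mean of the $\omega_j$. Then Theorem~\ref{th:main}(a) holds, and every solution with an admissible initial state converges to a steady state satisfying (c) and (d).
\end{prop}

\section{Limits of Plug-and-Play Control}\label{sec:limits}

\subsection{General control schemes}
A \emph{scheme} is any system
\begin{equation}\label{scheme}
\dot x=f(x,v),\qquad i=h(x),\qquad v,i\in\CC^n,
\end{equation}
with $f,h$ of class $C^1$ and $x$ in a finite-dimensional manifold. It describes all inverters together with their controllers, which may be centralized. Conserved quantities, such as $\one^\top\chi$, are removed by restricting to a level set. The design above is a scheme in this sense.

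On a linear network with $Y(0)=Y_0$, the equilibria are given by $f(x,v)=0$ and $h(x)=Y_0v$. They depend on the network only through $Y_0$. With the Jacobians $f_x,f_v,h_x$ at an equilibrium, define
\[
J(Y)=\begin{bmatrix}-f_x&-f_v\\-h_x&Y\end{bmatrix},
\]
where $Y\in\mathcal A_n$ acts as a real $2n\times2n$ matrix, and
\[
\mathcal T=\{(\nu,h_x\xi):\ f_x\xi+f_v\nu=0\}\subset\CC^n\times\CC^n .
\]
The space $\mathcal T$ contains the steady-state variations of voltage and current that the scheme allows. The equilibrium is \emph{nondegenerate} if $\det J(Y_0)\ne0$. Otherwise the closed-loop Jacobian is singular, and the equilibrium is not exponentially stable.

The following converse passivity result is proved in Appendix~\ref{app:synth} by constructing the network.

\begin{prop}\label{prop:destab}
Let $Y_0\in\mathcal A_n$, and let finitely many equilibria for $Y_0$ be given. Suppose that at each of them
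\begin{enumerate}
\item[(i)] $\det J(Y)\neq0$ for some $Y\in\mathcal A_n$, and
\item[(ii)] $\ip{\nu}{\iota}>0$ for some $(\nu,\iota)\in\mathcal T$.
\end{enumerate}
Then there is one linear network with phasor admittance $Y_0$ on which each of these equilibria has a closed-loop eigenvalue with positive real part.
\end{prop}

\subsection{Reactive power sharing and voltage regulation}

\begin{assump}\label{as:finite}
For each $Y_0\in\mathcal A_n$ the scheme has finitely many nondegenerate equilibria.
\end{assump}

Nondegenerate equilibria are isolated, so this holds for all semialgebraic schemes, with angles represented on the circle. It also holds for the scheme of Theorem~\ref{th:main}.

A \emph{specification} is a system of equations $H(v,i)=0$, where $H$ is $C^1$ on an open set and has finitely many real components. We call a zero $(v,i)$ of $H$ \emph{fragile} if $v\ne0$ and some linear combination $\eta$ of the components satisfies
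\begin{equation}\label{test}
\ip{\nabla_v\eta}{\nabla_i\eta}<0\quad\text{at }(v,i).
\end{equation}
This test involves neither the scheme nor the network.

\begin{thrm}[Obstruction]\label{th:conv}
Let a scheme satisfy Assumption~\ref{as:finite} and let $H$ be a specification. For almost every $Y_0\in\mathcal A_n$ there is a linear network with phasor admittance $Y_0$ on which no exponentially stable equilibrium is a fragile zero of $H$.
\end{thrm}

The proof is in Appendix~\ref{app:conv}. For one inverter we have $\nabla_vP=i$, $\nabla_iP=v$, $\nabla_vQ=\jj i$ and $\nabla_iQ=-\jj v$. Therefore
\begin{equation}\label{signs}
\ip{\nabla_vP}{\nabla_iP}=P,\qquad\ip{\nabla_vQ}{\nabla_iQ}=-P .
\end{equation}
This difference in sign separates active from reactive power.

\begin{cor}\label{cor:Q}
Let $n\ge2$, let a scheme satisfy Assumption~\ref{as:finite}, and fix one of the properties below. For almost every $Y_0\in\mathcal A_n$ there is a linear network with phasor admittance $Y_0$ on which no exponentially stable equilibrium has that property.
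\begin{enumerate}
\item[(a)] $Q_j/w_j=Q_l/w_l$ and $P_j,P_l>0$, for given $j\ne l$.
\item[(b)] $Q_1=\dots=Q_n$ and $v\ne0$.
\item[(c)] All inverters share active power exactly, all $v_j\ne0$, and $\Psi(|v_1|,\dots,|v_n|)=0$ for a given $C^1$ function $\Psi$, where the numbers $|v_j|\,\partial_j\Psi/w_j$ are not all equal.
\end{enumerate}
\end{cor}

Part (c) explains the form of~\eqref{gm}. The numbers there are all equal exactly when $\nabla\Psi$ is a multiple of the gradient of the weighted geometric mean. In particular, exact active power sharing cannot be combined with holding even one inverter voltage at a fixed magnitude.

\subsection{Frequency droop}
A scheme is \emph{rotation invariant} if there is a smooth one-parameter group $R_\theta$ on its state space such that $h(R_\theta x)=\mathrm e^{\jj\theta}h(x)$ and $(x,v)\mapsto(R_\theta x,\mathrm e^{\jj\theta}v)$ maps solutions of~\eqref{scheme} to solutions. Frequency droop, virtual synchronous machines and virtual oscillators have this property.

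Consider a synchronous operating point with $v\neq0$. Take $\omega_0$ to be its frequency, so that it is an equilibrium $(x,v)$, and let $\xi_0=\frac{d}{d\theta}R_\theta x|_{\theta=0}$. To first order, a complex symmetric change $Y'$ of the admittance seen at the operating frequency shifts this frequency by $\varpi$, where
\begin{equation}\label{shift}
f_x\xi+f_v\nu=\varpi\xi_0,\qquad h_x\xi-Y_0\nu=Y'v .
\end{equation}
The operating point is \emph{regular} if for $Y'=0$ the only solutions $(\xi,\nu,\varpi)$ are the multiples of the rotation $(\xi_0,\jj v,0)$. Its \emph{frequency responds to the load} if for some $Y'$ there is a solution with $\varpi\neq0$.

\begin{thrm}[Frequency droop]\label{th:droop}
Let a rotation-invariant scheme have a regular operating point on a linear network, and suppose that its frequency responds to the load. Then there is a linear network with the same phasor admittance on which this operating point has a closed-loop eigenvalue with positive real part.
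\end{thrm}

The proof is in Appendix~\ref{app:conv}. The scheme of Proposition~\ref{prop:clock} is not affected, since its frequency does not depend on the load.

\begin{rmk}[Scope]
The networks constructed for Theorems~\ref{th:conv} and~\ref{th:droop} contain buses without inverters and lightly damped resonances near $\omega_0$, and their unstable modes may be slow. There is thus no conflict with stability results for static networks or for restricted classes of lines. The theorems show that some such restriction is necessary. Power flow data cannot replace it, because $Y_0$ may be that of a strong inductive grid.
\end{rmk}

\section{Conclusion}
For averaged inverters on balanced networks with monotone loads, global stability on every network is compatible with hard current limits and with exact active power sharing among the units that are not limited. Exact reactive power sharing and load-dependent frequency are incompatible with stability on every network, in the sense of Theorems~\ref{th:conv} and~\ref{th:droop}. We have not treated modulation limits, communication delays or transient performance. It also remains to quantify how accurately reactive power can be shared when the quality factors of the network are bounded.

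\appendices

\section{Proofs of Lemmas~\ref{lem:onto} and~\ref{lem:key}}\label{app:lem}

\emph{Lemma~\ref{lem:onto}.}
(i) We have $|\Phi(y)-\Phi(y')|\ge\kappa|y-y'|$. So $\Phi$ is injective with Lipschitz inverse, and its image is open by invariance of domain. If $\Phi(y_p)$ converges, then $y_p$ is a Cauchy sequence, and its limit is in $\mathcal D$ by the barrier property. The image is therefore also closed, and so it is the whole space.

(ii) By (i), for each $\epsilon>0$ there is $y_\epsilon$ with $\Phi(y_\epsilon)=-\epsilon(y_\epsilon-y^0)$. Then $\ip{\Phi(y_\epsilon)}{y_\epsilon-y^0}\le0$, so the $y_\epsilon$ are bounded and $\Phi(y_\epsilon)\to0$ as $\epsilon\to0$. Any limit point lies in $\mathcal D$ by the barrier property and is a zero. \eop

\emph{Lemma~\ref{lem:key}.}
Consider a variation $(\tilde e,\tilde\mu)$ and write $\tilde e=(a+\jj\theta)e$ with $a,\theta$ real. The first-order variations of $\log|e|$ and $\arg e$ are $a$ and $\theta$. That of $g$ is
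\[
\tilde g=\big[\tilde\mu-\jj q'\theta-(\mu-\jj q)(a-\jj\theta)\big]/\bar e .
\]
Hence
\begin{align*}
\ip{\tilde e}{\tilde g}
&=\re\big[(a-\jj\theta)(\tilde\mu-\jj q'\theta)-(\mu-\jj q)(a-\jj\theta)^2\big]\\
&=a\tilde\mu-q'\theta^2-\mu(a^2-\theta^2)+2qa\theta .
\end{align*}
The quadratic form of the Jacobian of $\Theta$ is $-\ip{\tilde e}{\tilde g}+\tilde\mu(a+b'\tilde\mu)$. The terms $a\tilde\mu$ cancel, leaving
\[
\mu\Big(a-\frac{q\theta}{\mu}\Big)^2+\Big(q'-\mu-\frac{q^2}{\mu}\Big)\theta^2+b'\tilde\mu^2 .
\]
This is nonnegative by~\eqref{riccati}. Since $\mathcal K\times\mathcal M$ is convex, $\Theta$ is monotone.

If $e$ tends to a point of $\partial\mathcal K$, then $e\to0$ or $|q|\to\infty$. In both cases $|g|=\sqrt{\mu^2+q^2}/|e|\to\infty$. If $e$ tends to a point of $\mathcal K$ and $\mu$ to an endpoint of $\mathcal M$, then $|b(\mu)|\to\infty$. So $\Theta$ is a barrier.

Finally, $\arg g=\delta-\varphi(\delta)$, where $\delta=\arg e$ and $\varphi=\arctan(q/\mu)$. By~\eqref{riccati}, $\varphi'=\mu q'/(\mu^2+q^2)>1$. Thus $\varphi(\delta)-\delta$ is odd and increasing, and it tends to $\frac\pi2-\frac\pi{2k}$ as $\delta\to\frac{\pi}{2k}$. It follows that $\re g\ge|g|\sin\frac{\pi}{2k}\ge|g|/k$, which gives~\eqref{sector}. \eop

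\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The DC voltages were treated after~\eqref{mod} and do not enter the other equations. Let $x=(V,I_b,i,e,\mu,\chi)$. The admissible states form an open convex subset $\mathcal D$ of the space $\{\one^\top\chi=0\}$. Equations~\eqref{net},~\eqref{cur},~\eqref{ctrl},~\eqref{sec} read
\[
M\dot x=-F(x),
\]
where $M$ is the positive diagonal matrix formed from $C$, $L$, $L_{f,j}$, $c_j$, $\tau_j$ and $\beta^{-1}$. Write $|x|_M^2=\ip{x}{Mx}$.

\emph{Step 1: structure.}
The terms of $F$ containing $\jj\omega_0$, $\mathcal B$ or $E$, the coupling of $i$ with $e$, and the coupling of $\mu$ with $\chi$ together form a skew-symmetric linear map. The other terms are $GV+d(V)$, $RI_b$, $\rho_j(i_j)$, $w_j\Theta(e_j,\mu_j)$ and $\alpha\mathcal L\mu$. All of them are monotone. For $x,x'\in\mathcal D$ and $\tilde x=x-x'$ we get
\begin{equation}\label{diss}
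\ip{F(x)-F(x')}{\tilde x}\ge\ip{\tilde V}{G\tilde V}+\ip{\tilde I_b}{R\tilde I_b}.
\end{equation}
The same lower bound holds for $\ip{DF(x)\tilde x}{\tilde x}$. The barriers $\rho_j$ and $w_j\Theta$ occur in different rows, and all other terms are bounded on bounded sets. Hence $F$ is a barrier.

\emph{Step 2: existence of an equilibrium.}
In steady state~\eqref{net} reduces to $\mathcal N(V)=Ei$, where $\mathcal N(V)=\mathcal Y(0)V+d(V)$. This map is Lipschitz and strongly monotone. By Lemma~\ref{lem:onto}(i) it has an inverse, which then has the same two properties. So $v=\mathcal Z(i):=E^\top\mathcal N^{-1}(Ei)$, where $\mathcal Z$ is Lipschitz and strongly monotone and $\mathcal Z(0)=0$.

By~\eqref{cur}, $e=\mathcal Z(i)+\col(\rho_j(i_j))$. Lemma~\ref{lem:onto}(i) inverts this as $i=\mathcal I(e)$. The map $\mathcal I$ is continuous and monotone on $\CC^n$, and $\ip{\mathcal I(e)}{e}>0$ for $e\neq0$.

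For $e\in\mathcal K^n$ and a scalar $\mu\in\mathcal M$ define
\[
\Phi(e,\mu)=\begin{bmatrix}\mathcal I(e)-\col\big(w_jg(e_j,\mu)\big)\\[1mm]
\sum_jw_j\big(\log(|e_j|/V_n)+b(\mu)\big)\end{bmatrix}.
\]
By Lemma~\ref{lem:key}, $\Phi$ is monotone. It is a barrier: the first block diverges if some $e_j$ approaches $\partial\mathcal K$, and at any other boundary point the second block diverges.

We check the condition of Lemma~\ref{lem:onto}(ii). By compactness there are $\epsilon,\kappa>0$ with $\ip{\mathcal I(\epsilon\one+a)}{a}\ge\kappa$ for all unit vectors $a$. Monotonicity along the ray from $\epsilon\one$ in direction $a$ gives
\begin{equation}\label{lin}
\ip{\mathcal I(e)}{e-\epsilon\one}\ge\kappa|e-\epsilon\one|\quad\text{if }|e-\epsilon\one|\ge1 .
\end{equation}
Take $y^0=(\epsilon\one,\mu_1)$. We have $\ip{g(e_j,\mu)}{e_j}=\mu$ and $(\mu-\mu_1)b(\mu)\ge0$. Using~\eqref{sector}, the terms of $\ip{\Phi(y)}{y-y^0}$ other than~\eqref{lin} are at least
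\[
\sum_jw_j\Big[-\mu_{\max}+\frac{\epsilon\mu_{\min}}{k|e_j|}-\mu_{\max}\Big|\log\frac{|e_j|}{V_n}\Big|\Big].
\]
As $|e_j|\to0$ the middle term dominates the logarithm. So this sum is at least $-K\big(1+\log(1+|e|)\big)$ for some constant $K$, and~\eqref{lin} dominates for large $|e|$. Hence $\Phi$ has a zero $(e^*,\mu^*)$.

Put $i^*=\mathcal I(e^*)$ and $\mu_j=\mu^*$ for all $j$, and take the corresponding steady state of the network. The numbers $w_j(\log(|e_j^*|/V_n)+b(\mu^*))$ sum to zero, so they are the entries of $-\mathcal L\chi^*$ for some $\chi^*\perp\one$. This gives $x^*\in\mathcal D$ with $F(x^*)=0$.

\emph{Step 3: invariance.}
By~\eqref{diss}, $|x-x^*|_M$ is nonincreasing along a solution. So is $|\dot x|_M$, because $M\ddot x=-DF(x)\dot x$. Thus $x$ and $F(x)$ are both bounded. As $F$ is a barrier, the solution stays in a compact subset of $\mathcal D$. This proves (a).

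\emph{Step 4: convergence.}
By~\eqref{diss} and LaSalle's principle, the solution approaches an invariant subset of $\mathcal D$ on which $V=V^*$ and $I_b=I_b^*$. On this set~\eqref{net} gives $i=i^*$, and then~\eqref{cur} gives $e=e^*$. Since $g$ is injective in $\mu$,~\eqref{ctrle} gives $\mu=\mu^*\one$. Then~\eqref{ctrlmu} gives $\mathcal L\chi=\mathcal L\chi^*$, so $\chi=\chi^*$. Every solution therefore converges to $x^*$, which is thus the only equilibrium.

The same argument applies to the linearization $M\dot{\tilde x}=-DF(x^*)\tilde x$, because $\partial g/\partial\mu=1/\bar e\ne0$. The linearization is therefore asymptotically stable. This proves (b).

\emph{Step 5: the steady state.}
At $x^*$ we have $\ip{e_j}{i_j}=w_j\mu^*$ and $v_j=e_j-\rho_j(i_j)$. This gives~\eqref{share}. All signals are constant in the rotating frame, so the frequency is $\omega_0$. This proves (c).

Under the hypotheses of (d) we have $v=e$ and $\mu^*=\sum_jP_j/w_\Sigma\le\mu_2$. By the last row of $\Phi$, the left side of~\eqref{gm} equals $V_n\exp(-b(\mu^*))$. Power balance and the weighted arithmetic-geometric mean inequality give
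\[
w_\Sigma\mu^*=\ip{V}{\mathcal N(V)}\ge\sum_{j\le n}G_j|v_j|^2\ge\mu_1w_\Sigma\exp(-2b(\mu^*)).
\]
If $\mu^*<\mu_1$, then $b(\mu^*)\le0$ and this is a contradiction. So $\mu^*\in[\mu_1,\mu_2]$ and $b(\mu^*)=0$, which proves (d). \eop

\section{Proofs of Propositions~\ref{prop:spread} and~\ref{prop:clock}}\label{app:props}

\emph{Proposition~\ref{prop:spread}.}
At the equilibrium $i_j=w_jg(e_j,\mu^*)$. Summing~\eqref{sector} gives $\sum_j|i_j|\le k\re\sum_ji_j$, which implies the first claim. From $v=Y(0)^{-1}i$ we then get $v_j=(1+\varepsilon_j)\,z\sum_li_l$ with $|\varepsilon_j|\le\varepsilon$. So all ratios $|v_j|/|v_l|$ lie between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. Taking the weighted geometric mean over $l$ and using~\eqref{gm} gives the second claim. \eop

\emph{Proposition~\ref{prop:clock}.}
By~\eqref{clock}, $\vartheta_j(t)=\omega_0t+\theta_j(t)$, where $\theta(t)$ converges and $\dot\theta(t)\to0$, both exponentially. Express the network in the frame $\omega_0t$ and each inverter in its own frame. The equations are those of Appendix~\ref{app:main}, with $E$ replaced by $E\diag(\mathrm e^{\jj\theta_j(t)})$ and $E^\top$ by the conjugate transpose of this matrix. Thus
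\[
M\dot x=-F_\infty(x)+S(t)x ,
\]
where $F_\infty$ uses the limiting angles, $S(t)$ is skew-symmetric, and $S$ and $\dot S$ decay exponentially.

Constant rotations of the ports preserve monotonicity, powers and magnitudes. So Appendix~\ref{app:main} applies to $F_\infty$ and yields its equilibrium $x^*$. We have
\begin{align*}
\tfrac12\tfrac{d}{dt}|x-x^*|_M^2&\le\ip{x-x^*}{Sx^*},\\
\tfrac12\tfrac{d}{dt}|\dot x|_M^2&\le\ip{\dot x}{\dot Sx}.
\end{align*}
Since $\|S\|$ and $\|\dot S\|$ are integrable, $x$ and then $\dot x$ are bounded. Hence $F_\infty(x)$ is bounded, and (a) follows as in Step~3.

Let $y$ solve $M\dot y=-F_\infty(y)$ with $y(T)=x(T)$. Then $y\to x^*$ and $\frac12\frac{d}{dt}|x-y|_M^2\le\ip{x-y}{Sx}$. So $\limsup_{t\to\infty}|x-x^*|_M\le K\int_T^\infty\|S\|\,dt$, with $K$ independent of $T$. Letting $T\to\infty$ proves convergence. \eop

\section{Proof of Proposition~\ref{prop:destab}}\label{app:synth}

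We need three lemmas. The last is a form of positive real interpolation~\cite{youla} for the restricted class~\eqref{net}, which has no transformers and no series capacitors.

\begin{lem}\label{lem:match}
If $\nu,\iota\in\CC^n$ and $\ip{\nu}{\iota}>0$, then $Y\nu=\iota$ for some $Y\in\mathcal A_n$. Consequently, for $\nu\ne0$ the vectors $Y'\nu$ with $Y'$ complex symmetric fill $\CC^n$.
\end{lem}

\emph{Proof.}
Let $a=\nu+\iota$ and $a'=\nu-\iota$, so that $|a'|<|a|$. We first find a complex symmetric $S$ with $Sa=a'$ and $\|S\|_2<1$. For $n=1$ take $S=a'/a$.

For $n\geq2$ choose a unitary $U$ with $Ua=\col(|a|,0,\dots,0)$. Write $\bar Ua'/|a|=\col(\zeta_1,\zeta_2y)$, with $\zeta_1\in\CC$, $\zeta_2\ge0$ and a unit vector $y\in\CC^{n-1}$. Put
\[
S=U^\top\begin{bmatrix}1&0\\0&y\end{bmatrix}
\begin{bmatrix}\zeta_1&\zeta_2\\\zeta_2&-\bar\zeta_1\end{bmatrix}
\begin{bmatrix}1&0\\0&y^\top\end{bmatrix}U .
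\]
Then $S=S^\top$ and $Sa=a'$. The middle factor has orthogonal columns of length $|a'|/|a|$, so $\|S\|_2<1$.

The matrix $Y=(\Id-S)(\Id+S)^{-1}$ is symmetric. It lies in $\mathcal A_n$ because $\ip{(\Id+S)c}{(\Id-S)c}=|c|^2-|Sc|^2>0$ for $c\neq0$. It maps $(\Id+S)a=2\nu$ to $(\Id-S)a=2\iota$. For the last claim, the vectors $Y'\nu$ form a subspace that contains an open half-space. \eop

\begin{lem}\label{lem:static}
Every matrix in $\mathcal A_n$ is the phasor admittance of a linear network.
\end{lem}

\emph{Proof.}
Let $\mathcal R$ be the set of phasor admittances with $n$ ports. Networks can be scaled and connected in parallel, so $\mathcal R$ is a convex cone.

At $s=0$, the shunt of a bus together with one load can have any admittance with positive real part. A line with small resistance gives an off-diagonal entry as close as we like to any prescribed point of $\jj\RR_{>0}$. Hence every symmetric matrix with off-diagonal entries in $\jj\RR_{\ge0}$, and with diagonal entries of nonnegative real part, is a limit of nodal matrices $\mathcal Y(0)$. If its non-port block is invertible, its Schur complement lies in the closure $\overline{\mathcal R}$.

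Let $a\in\RR^n$ and $\re\zeta>0$. We build such a matrix with a hub bus whose diagonal entry is $1/\zeta$, all other diagonal entries being zero. If $a_l\ge0$, join port $l$ to the hub by the entry $\jj a_l$. If $a_l<0$, join it to the hub by a path through two new buses, with entries $\jj|a_l|,\jj,\jj$. Since
\[
\begin{bmatrix}0&\jj\\\jj&0\end{bmatrix}^{-1}=\begin{bmatrix}0&-\jj\\-\jj&0\end{bmatrix},
\]
eliminating these two buses leaves the diagonal unchanged and gives the entry $-\jj|a_l|=\jj a_l$ between the port and the hub. Eliminating the hub then gives $\zeta aa^\top$.

So $\overline{\mathcal R}$ contains $\zeta aa^\top$ whenever $\re\zeta\ge0$. By the spectral decompositions of the real and imaginary parts, it contains the open set $\mathcal A_n$. In finite dimensions a convex set has the same interior as its closure. Hence $\mathcal A_n\subset\mathcal R$. \eop

\begin{lem}\label{lem:interp}
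Let $Y_0,\dots,Y_\ell\in\mathcal A_n$. There are numbers $\lambda_1,\dots,\lambda_\ell>0$, a matrix function $W$ holomorphic on $\re\lambda>0$ with $W(\lambda_p)=Y_p$, and linear networks with admittances $Y^\epsilon(s)$, $\epsilon>0$, such that
\[
Y^\epsilon(0)=Y_0,\qquad Y^\epsilon(\epsilon\lambda)\to W(\lambda)\quad\text{as }\epsilon\to0,
\]
locally uniformly on $\re\lambda>0$.
\end{lem}

\emph{Proof.}
For $t\in(0,1)$ let $\lambda_0=0$ and $z_0(\lambda)=\lambda$. For $1\le p\le\ell$ let
\[
\lambda_p=t^{-2p},\qquad z_p(\lambda)=t^{2p+1}\lambda+\frac1{t+t^{2p-1}\lambda}.
\]
Then $0\le z_p(\lambda_p)\le2t$, and $z_p(\lambda_{p'})\ge1/(2t)$ for $p'\neq p$. For $X=(X_0,\dots,X_\ell)\in\mathcal A_n^{\ell+1}$ define
\[
W(\lambda)=t\Id+\sum_{p=0}^\ell\big(X_p^{-1}+z_p(\lambda)\Id\big)^{-1}.
\]
Fix a closed ball in $\mathcal A_n^{\ell+1}$ with centre $\mathbf Y=(Y_0,\dots,Y_\ell)$. As $t\to0$, the map $\Xi_t(X)=(W(\lambda_0),\dots,W(\lambda_\ell))$ tends to the identity uniformly on this ball. For small $t$, the continuous map $X\mapsto\mathbf Y+X-\Xi_t(X)$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point. We fix such $t$ and $X$, so that $W(\lambda_p)=Y_p$ for $p=0,\dots,\ell$.

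Next we write $W$ as a Schur complement. Form a symmetric matrix of $n\times n$ blocks as follows. The first diagonal block is $t\Id$. It is coupled by $\jj\Id$ to a diagonal block $X_0^{-1}+\lambda\Id$, and to a diagonal block $X_p^{-1}+t^{2p+1}\lambda\Id$ for each $p\ge1$. The latter is coupled by $\jj\Id$ to a further diagonal block $(t+t^{2p-1}\lambda)\Id$. All other blocks vanish. The Schur complement onto the first block is $W(\lambda)$. The matrix has the form
\begin{equation}\label{pencil}
\mathcal W+\lambda\diag(0,\Gamma),
\end{equation}
with $\Gamma$ positive diagonal. The real part of $\mathcal W$ is block diagonal and positive definite.

Choose $g_0>0$ so small that $\mathcal W-g_0\diag(0,\Id)$ still has positive definite real part. By Lemma~\ref{lem:static} it is the phasor admittance of a linear network with $(2\ell+2)n$ ports. We keep the first $n$ ports and turn the others into ordinary buses.

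At each of these other buses, let $\gamma$ be the corresponding entry of $\Gamma$. Add a capacitance $C_\epsilon=\gamma/(2\epsilon)$ and a load with
\[
R_\epsilon+\jj\omega_0L_\epsilon=1/y_\epsilon,\qquad y_\epsilon=g_0-\jj\omega_0C_\epsilon .
\]
Both $R_\epsilon=g_0/|y_\epsilon|^2$ and $L_\epsilon=C_\epsilon/|y_\epsilon|^2$ are positive. The added admittance is
\[
(s+\jj\omega_0)C_\epsilon+\frac{1}{y_\epsilon^{-1}+sL_\epsilon}
=g_0+sC_\epsilon-\frac{sC_\epsilon\,y_\epsilon}{\bar y_\epsilon+sC_\epsilon}.
\]
At $s=0$ this equals $g_0$, so $Y^\epsilon(0)=W(0)=Y_0$.

At $s=\epsilon\lambda$ we have $sC_\epsilon=\gamma\lambda/2$. Since $|y_\epsilon|\to\infty$ and $y_\epsilon/\bar y_\epsilon\to-1$, the added admittance tends to $g_0+\gamma\lambda$. The admittance of the fixed network tends to its value at $s=0$. Their sum therefore tends to~\eqref{pencil}, locally uniformly in $\lambda$. For $\re\lambda>0$ the matrix~\eqref{pencil} has positive definite real part, so the Schur complements converge as well. \eop

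We now prove Proposition~\ref{prop:destab}. In $D,Q$ components an admittance $Y(s)$ has the transfer matrix
\[
[Y](s)=T^{-1}\begin{bmatrix}Y(s)&0\\0&\overline{Y(\bar s)}\end{bmatrix}T,\qquad
T=\begin{bmatrix}\Id&\jj\Id\\\Id&-\jj\Id\end{bmatrix}.
\]
It is holomorphic on $\re s>0$, and for real $s$ it is the real matrix of the map $Y(s)$. For $\re s\ge0$ the branch currents and non-port voltages can be eliminated from the eigenvalue equations. Such an $s$ is therefore a closed-loop eigenvalue if and only if
\begin{equation}\label{char}
\det\begin{bmatrix}s\Id-f_x&-f_v\\-h_x&[Y](s)\end{bmatrix}=0 .
\end{equation}

For each given equilibrium choose two matrices in $\mathcal A_n$. The first has $\det J(Y)\neq0$ and exists by (i). The second has $Y\nu=\iota$, with $(\nu,\iota)$ as in (ii), and exists by Lemma~\ref{lem:match}. For the second matrix, $J(Y)$ annihilates a vector $(\xi,\nu)\ne0$, so $\det J(Y)=0$. Let $Y_1,\dots,Y_\ell$ list all these matrices, and apply Lemma~\ref{lem:interp}.

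Fix one of the equilibria. Let $\Delta_\epsilon(\lambda)$ be the determinant in~\eqref{char} for the network $Y^\epsilon$ at $s=\epsilon\lambda$. As $\epsilon\to0$, it converges locally uniformly on $\re\lambda>0$ to a holomorphic function $\Delta_0$ with $\Delta_0(\lambda_p)=\det J(Y_p)$. So $\Delta_0$ has a zero in this half-plane and is not identically zero. By Hurwitz's theorem, $\Delta_\epsilon$ has a zero there for all small $\epsilon$. As there are finitely many equilibria, one $\epsilon$ serves for all of them. \eop

\section{Proofs of Theorem~\ref{th:conv}, Corollary~\ref{cor:Q} and Theorem~\ref{th:droop}}\label{app:conv}

\emph{Theorem~\ref{th:conv}.}
Consider the triples $(x,v,Y)$ for which $(x,v)$ is a nondegenerate equilibrium for $Y\in\mathcal A_n$. By the implicit function theorem and second countability, they are covered by countably many graphs of $C^1$ maps $Y\mapsto(x(Y),v(Y))$. For each graph and each component $H_p$, consider the function $Y\mapsto H_p(v(Y),h(x(Y)))$ on the open set where it is defined. The set where it vanishes with nonzero derivative is a $C^1$ hypersurface, and so has measure zero. Fix $Y_0$ outside the union of these null sets.

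Take a nondegenerate equilibrium for $Y_0$ that is a fragile zero of $H$. By the choice of $Y_0$, the derivative of $H$ along its graph vanishes. The derivative of $(v,i)$ in a direction $Y'$ is the element $(\nu,\iota)\in\mathcal T$ with $\iota-Y_0\nu=Y'v$. By nondegeneracy, $(\nu,\iota)\mapsto\iota-Y_0\nu$ is a bijection from $\mathcal T$ to $\CC^n$. By Lemma~\ref{lem:match}, $Y'v$ ranges over $\CC^n$. Hence $\mathcal T$ has real dimension $2n$, and the derivative of $H$ vanishes on all of $\mathcal T$. With $\eta$ as in~\eqref{test}, $a=\nabla_v\eta$ and $a'=\nabla_i\eta$, we obtain
\begin{equation}\label{annih}
\ip{a}{\nu}+\ip{a'}{\iota}=0\quad\text{for all }(\nu,\iota)\in\mathcal T .
\end{equation}

Suppose that $\ip{\nu}{\iota}\le0$ on $\mathcal T$. We use Minty's parametrization~\cite{minty}. The map $(\nu,\iota)\mapsto\nu-\iota$ is injective on $\mathcal T$, and so is onto $\CC^n$. Choose $(\nu,\iota)\in\mathcal T$ with $\nu-\iota=a'-a$. Then $\nu-a'=\iota-a$, and~\eqref{annih} gives
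\[
0\le\ip{\nu-a'}{\iota-a}=\ip{\nu}{\iota}+\ip{a}{a'}<0 .
\]
This is a contradiction, so condition (ii) of Proposition~\ref{prop:destab} holds. Condition (i) holds with $Y=Y_0$.

By Assumption~\ref{as:finite} there are finitely many such equilibria, and Proposition~\ref{prop:destab} gives one network on which all are unstable. If there are none, we take any network from Lemma~\ref{lem:static}. Degenerate equilibria are not exponentially stable, which completes the proof. \eop

\emph{Corollary~\ref{cor:Q}.}
We show that each property makes the equilibrium a fragile zero of the equations it contains.

(a) For $\eta=Q_j/w_j-Q_l/w_l$, \eqref{signs} gives $\ip{\nabla_v\eta}{\nabla_i\eta}=-P_j/w_j^2-P_l/w_l^2<0$.

(b) We have $\sum_jP_j=\ip{v}{Y_0v}>0$. So $P_j+P_l>0$ for some $j\neq l$, and $\eta=Q_j-Q_l$ satisfies~\eqref{test}.

(c) For $\eta=\Psi+t(P_j/w_j-P_l/w_l)$ we have
\[
\ip{\nabla_v\eta}{\nabla_i\eta}
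=t\Big(\frac{|v_j|\,\partial_j\Psi}{w_j}-\frac{|v_l|\,\partial_l\Psi}{w_l}\Big)+O(t^2).
\]
For some pair $j,l$ the bracket is nonzero. The expression is then negative for small $t$ of the opposite sign. \eop

\emph{Theorem~\ref{th:droop}.}
We check the conditions of Proposition~\ref{prop:destab}. By rotation invariance $(\jj v,\jj i)\in\mathcal T$, and $\ip{\jj v}{\jj i}=\ip{v}{Y_0v}>0$. So (ii) holds.

Equations~\eqref{shift} read $J(Y_0)\col(\xi,\nu)=-\col(\varpi\xi_0,Y'v)$. By regularity, the kernel of $J(Y_0)$ is spanned by $\col(\xi_0,\jj v)$, and $\col(\xi_0,0)$ is not in the range. Let $\col(y_1,y_2)$ span the orthogonal complement of the range. Then $\ip{y_1}{\xi_0}\neq0$. Since the frequency responds to the load, some $Y'$ satisfies
\[
\ip{y_2}{Y'v}=-\varpi\ip{y_1}{\xi_0}\ne0 .
\]
The adjugate of $J(Y_0)$ is a nonzero multiple of the outer product of these right and left null vectors. By Jacobi's formula, the derivative of $\det J$ at $Y_0$ in the direction $-\jj Y'$ is a nonzero multiple of $\ip{y_2}{(-\jj Y')(\jj v)}=\ip{y_2}{Y'v}$. So $\det J$ does not vanish identically on $\mathcal A_n$, and (i) holds. \eop

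\end{document}
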